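\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{enumerate,algorithm,algpseudocode}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\sign}{sign}
\newcommand{\err}{\mathrm{err}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
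\newcommand{\cY}{\mathcal{Y}}

\title[Online private synthetic data with concurrent shufflers]{Online Differentially Private Synthetic Data\\ with Concurrent Shufflers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, up to logarithmic factors, the optimal rate of online differentially private synthetic data when the trusted curator is replaced by $k$ concurrent shufflers, which process intervals of the stream with independent randomness. For streams in $[0,1]^d$ with $d\ge2$, and for $\e\le1$, the best guarantee on the expected 1-Wasserstein error that can hold at every time $t$ is $(\e t)^{-\gamma}$, where $\gamma=2((2d)^k-1)/((2d)^{k+1}-1)$. If the error is measured in root mean square, or uniformly in time, or if the intervals are fixed in advance, the optimal exponent is $((2d-1)^k-1)/(d(2d-1)^k-1)$. This is strictly smaller for $k\geq2$. Thus no fixed number of shufflers attains the exponent $1/d$ that He, Vershynin and Zhu obtained with a trusted curator. To attain it within polylogarithmic factors up to time $T$, about $\log\log T/\log(2d)$ shufflers are necessary and sufficient. The protocols satisfy pure privacy. The lower bounds allow $\delta\le1/T$ and adaptively chosen intervals.
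\end{abstract}

\maketitle

\section{Introduction}

Differential privacy (DP) limits what a published computation can reveal about any one participant \cite{DR}. Private synthetic data is a convenient form of publication, because an analyst can treat it as an ordinary dataset and reuse it freely. When the records arrive over time, the synthetic dataset has to be kept up to date, and the whole sequence of releases has to be private.

He, Vershynin and Zhu \cite{HVZonline} showed that this can be done with almost no loss of accuracy. Their algorithm is run by a curator who sees every record and keeps secret counters and noise indefinitely. Distributed systems avoid such a curator. They collect reports in batches, and an intermediary such as a shuffler or a secure aggregator reveals one summary of each batch. This creates a conflict. Long batches keep recent records out of sight, and short batches accumulate noise. We determine how much of the accuracy in \cite{HVZonline} survives when at most $k$ batches may be open at once.

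\subsection{Continual release and concurrent shuffling}
The continual release model goes back to \cite{DNPR,CSS}, where the Binary Mechanism releases the running count of a Boolean stream with polylogarithmic error. That mechanism has recently been proved optimal \cite{BDL,HL}. General reductions from online to offline algorithms are given in \cite{CKLT}.

In the shuffle model \cite{CSUZZ,EFMRTT}, users randomize their records into messages, and the server sees only the multiset of all messages. Tenenbaum, Kaplan, Mansour and Stemmer \cite{TKMS} introduced its online version, the \emph{concurrent shuffle model}, in which $k$ shufflers serve overlapping batches of users. They showed that the optimal error for counting up to time $T$ is $T^{1/(2k+1)}$ up to logarithmic factors, even when the batch sizes are chosen adaptively. With about $\log T$ shufflers their error is polylogarithmic.

\subsection{Differentially private synthetic data}
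A bound in the 1-Wasserstein distance controls all Lipschitz statistics at once. For $n$ records in $[0,1]^d$ with $d\ge2$, the optimal offline error is of order $(\e n)^{-1/d}$ \cite{BSV,HVZoffline}. The online algorithm of \cite{HVZonline} has expected error $O(\log(t)(\e t)^{-1/d})$ at time $t$. Later work treats smooth queries \cite{DHZ}, data of low intrinsic dimension \cite{He}, and bounded memory \cite{HCTX}, in each case with a trusted curator. At the other extreme of trust, minimax rates for related integral probability metrics under local privacy are obtained in \cite{ACLS,LCH}.

\subsection{Main results}
The records $x_1,x_2,\dots$ lie in $[0,1]^d$, equipped with the $\ell_\infty$-norm. At time $t$ the server releases a multiset $\cY_t$ of $t$ points, whose error is
\[
\err_t=W_1(\mu_{\cX_t},\mu_{\cY_t}),\qquad \cX_t=(x_1,\dots,x_t).
\]
Our lower bounds apply to \emph{$k$-batch algorithms}. These access the data only through independently randomized computations on intervals of the stream, and each record lies in at most $k$ of the intervals. Every protocol with $k$ concurrent shufflers is of this kind; see Section~\ref{sec:model}.

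Fix $d\ge2$ and $p\in[1,2]$. Define $\gamma_j=\gamma_{j,p}$ and $\beta_j=1-\gamma_j$ by
\begin{equation}\label{eq:recursion}
\gamma_0=0,\qquad \sigma_j=\max\{1/p,\beta_{j-1}\},\qquad
\gamma_j=\frac{1+\sigma_j}{1+d(\sigma_j+\beta_{j-1})}.
\end{equation}
At the two endpoints the recursion has the solutions
\begin{equation}\label{eq:closed}
\gamma_{k,1}=\frac{2\big((2d)^k-1\big)}{(2d)^{k+1}-1},\qquad
\gamma_{k,2}=\frac{(2d-1)^k-1}{d(2d-1)^k-1}.
\end{equation}
Throughout, $C$, $c$ and the constants in $\lesssim$ are absolute.

\begin{theorem}[Optimal exponents]\label{thm:main}
Let $d\ge2$, $k\ge1$, $0<\e\le1$ and $1\le p\le2$.
\begin{enumerate}[(i)]
\item There is an $\e$-DP protocol with $k$ concurrent shufflers such that, for every infinite stream and every $t\ge2/\e$,
\[
(\E\err_t^p)^{1/p}\lesssim\log^{10}(\e t)\,(\e t)^{-\gamma_{k,p}}.
\]
\item Let $T\ge C/\e$ and $\delta\le1/T$. For every $(\e,\delta)$-DP $k$-batch algorithm, there are a stream and a time $t\in[T/2,T]$ such that
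\[
(\E\err_t^p)^{1/p}\gtrsim\log^{-8}(\e T)\,(\e T)^{-\gamma_{k,p}}.
\]
\end{enumerate}
\end{theorem}

The case $p=1$ is the accuracy criterion of \cite{HVZonline}. For $k\ge2$ we have $\gamma_{k,1}>\gamma_{k,2}$, so the optimal mean error and the optimal root mean square error differ by a power of $t$. The next theorem shows that the faster rate needs a varying choice of batches and cannot hold at all times simultaneously.

\begin{theorem}[Uniform accuracy and fixed batches]\label{thm:uniform}
Let $d\ge2$, $k\ge1$, $0<\e\le1$, $T\ge C/\e$ and $\delta\le1/T$.
\begin{enumerate}[(i)]
\item For $p=2$, the protocol of Theorem~\ref{thm:main} uses batches fixed in advance, and on every stream
\[
\E\max_{T/2\le t\le T}\err_t\lesssim\log^{10}(\e T)\,(\e T)^{-\gamma_{k,2}}.
\]
\item For every $(\e,\delta)$-DP $k$-batch algorithm there is a stream on which, with probability at least $1/2$,
\[
\max_{T/2\le t\le T}\err_t\gtrsim\log^{-8}(\e T)\,(\e T)^{-\gamma_{k,2}}.
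\]
If the batches and their evaluation times are fixed in advance, then $\max_{T/2\le t\le T}\E\err_t$ obeys the same lower bound on some stream.
\end{enumerate}
\end{theorem}

By \eqref{eq:closed}, the gap $1/d-\gamma_{k,1}$ lies between $(2d)^{-k-1}$ and $2(2d)^{-k-1}$. The factor $T^{1/d-\gamma_{k,1}}$ is polylogarithmic exactly when this gap is $O(\log\log T/\log T)$. Theorem~\ref{thm:main} therefore gives the number of shufflers that can replace the curator.

\begin{corollary}\label{cor:number}
Fix $d\ge2$, $0<\e\le1$ and $B\ge11$. Let $k(T)$ be the least number of concurrent shufflers with which an $\e$-DP protocol achieves $\E\err_t\le\log^B(T)\,t^{-1/d}$ for all streams and all $t\le T$. As $T\to\infty$,
\[
k(T)=\frac{\log\log T-\log\log\log T}{\log(2d)}+O(1).
\]
\end{corollary}

\begin{remark}
The lower bounds use two features of the model: batches are intervals, and different batches share no secret randomness. We make no claim when either is dropped. We do not treat $d=1$, and we have not optimized the logarithmic factors or the communication, which is polynomial.
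\end{remark}

One quantity explains the exponents. Take $\e=1$ and ignore logarithms. Batches of lengths $\ell_1,\ell_2,\dots$ can resolve only about
\[
K=\Big(\sum_i\ell_i^2\Big)^{1/2}
\]
cells of the cube. Indeed, if copies of a point are scattered through the stream with density well below $1/K$, then typically no batch contains two of them, and we show that the server cannot detect them. Hence $n$ records incur a transport cost of at least $nK^{-1/d}$. On the other hand, while a batch is open, its records must be described by the remaining $k-1$ shufflers. Balancing these two costs gives \eqref{eq:recursion}.

There are two extreme ways to reach a given $K$. One covers the stream by batches of length $K^2/n$, and it is optimal for $p=2$. The other uses about one batch of length $K$ at a random position, and it is optimal for $p=1$. A single such batch says little about a stream that changes over time. We therefore sample intervals of every dyadic length up to $K$, and combine thresholded counts in a telescoping sum whose variance is small for every stream.

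\subsection*{Comparison to previous results}
The closest works are \cite{HVZonline} and \cite{TKMS}. Running the counter of \cite{TKMS} in each cell of the partition of \cite{HVZonline} gives the exponent $2k/((2k+1)d)$, whose gap to $1/d$ is of order $1/k$. The optimal gap is exponentially small in $k$. For $d=2$ the exponents are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lccc}
 & $k=1$ & $k=2$ & $k=3$\\ \hline
One counter from \cite{TKMS} per cell & $1/3$ & $2/5$ & $3/7$\\
Optimal, root mean square or uniform error & $2/5$ & $8/17$ & $26/53$\\
Optimal, mean error & $2/5$ & $10/21$ & $42/85$
\end{tabular}
\end{center}
The counting lower bound of \cite{TKMS} corresponds to a Wasserstein error of $T^{-2k/(2k+1)}$, which is weaker than the offline bound when $d\ge2$. To our knowledge, no separation from the curator model was known for this problem.

Several ingredients come from earlier work. The model, and the observation that a long batch leaves one shuffler fewer for the records inside it, are from \cite{TKMS}. The passage from hierarchical counts to synthetic data follows \cite{HVZoffline,HVZonline}. Our pure-DP counter is a variant of the protocol of Ghazi, Kumar and Manurangsi \cite{GKM}. The sampled telescoping sum is in the spirit of multilevel Monte Carlo \cite{Giles} and of the level-set sampling of \cite{IW}. The lower bound uses Assouad's method, which is standard under local privacy \cite{DJW}. The new steps are a bound for overlapping, adaptively chosen batches (Lemma~\ref{lem:hide}), the induction on squared batch lengths (Lemma~\ref{lem:induction}), and the randomized protocol that matches them.

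\subsection*{Organization of the paper}
Section~\ref{sec:prelim} defines the models. Section~\ref{sec:algorithm} describes the protocol. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:time} discusses running time. Appendix~\ref{sec:appendix} proves two auxiliary lemmas.

\section{Preliminaries}\label{sec:prelim}

\subsection{Differential privacy}
Two streams are \emph{neighbors} if they differ in one record.

\begin{definition}
A random variable $V(\cX)$ depending on a stream $\cX$ is $(\e,\delta)$-DP if
\[
\PP\{V(\cX)\in S\}\le e^\e\,\PP\{V(\cX')\in S\}+\delta
\]
for all neighbors $\cX,\cX'$ and all measurable $S$. It is $\e$-DP if this holds with $\delta=0$.
\end{definition}

Privacy is preserved by post-processing, and the parameters of independent mechanisms add. For streams that differ in at most $g$ records, the inequality holds with parameters $(g\e,\,ge^{(g-1)\e}\delta)$. See \cite{DR}.

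\subsection{Online synthetic data without a curator}\label{sec:model}
We use the following version of the model of \cite{TKMS}. Arrival times are public, and user $t$ holds $x_t$.

\begin{definition}[Concurrent shufflers]
A protocol with $k$ concurrent shufflers performs these steps at each time $t$.
\begin{enumerate}
\item The server may open a batch on any idle shuffler. For each open batch it gives user $t$ a randomized encoder.
\item User $t$ applies the encoders to $x_t$ with independent randomness. Each encoder produces a finite multiset of messages from a countable set, which is sent to the corresponding shuffler.
\item The server may close some batches. For each, it receives the multiset of all messages of that batch, and the shuffler becomes idle.
\item The server outputs $\cY_t$.
\end{enumerate}
The server's \emph{view} consists of its own randomness and everything it has received. All its actions are functions of its current view. The protocol is $(\e,\delta)$-DP if the entire view is.
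\end{definition}

\begin{definition}[$k$-batch algorithms]
In a $k$-batch algorithm, the server may at any time \emph{evaluate a batch}. It chooses an interval $b$ of past or present times and a randomized map with countable range. It then receives the value of this map on $(x_t)_{t\in b}$, computed with fresh hidden randomness. Each time belongs to at most $k$ batches. The view, the outputs and privacy are as above.
\end{definition}

A protocol with $k$ shufflers is a $k$-batch algorithm, because the encoders of a batch may as well be run at the moment it is closed. The class also contains curator algorithms assembled from independent offline mechanisms on intervals with overlap at most $k$.

Let $v$ be a view up to some point. With respect to the product of the law of the server's randomness and counting measure, its density is
\begin{equation}\label{eq:product}
f_{\cX}(v)=\prod_{b\text{ evaluated in }v}f_{b,v}\big((x_t)_{t\in b}\big).
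\end{equation}
Here $f_{b,v}$ is the probability that the map chosen for $b$ returns the answer recorded in $v$. Formula \eqref{eq:product} is the chain rule. It also holds for a view that is stopped by a rule depending only on the view so far.

\subsection{Wasserstein distance}
For multisets $\cX,\cY$ of $t$ points each, with empirical measures $\mu_\cX,\mu_\cY$, the quantity $tW_1(\mu_\cX,\mu_\cY)$ is the least total length of a perfect matching between $\cX$ and $\cY$. It is subadditive under unions. For every 1-Lipschitz function $\psi$,
\begin{equation}\label{eq:dual}
\sum_{y\in\cY}\psi(y)-\sum_{x\in\cX}\psi(x)\le tW_1(\mu_\cX,\mu_\cY).
\end{equation}

\subsection{Integer Laplacian distribution}
The distribution $\Lap_\Z(1/\alpha)$ gives $z\in\Z$ mass proportional to $e^{-\alpha|z|}$. It is the law of the difference of two independent geometric variables with ratio $e^{-\alpha}$. For $\alpha\le1$ and independent $Z_i$ with this law, Bernstein's inequality \cite[Theorem 2.8.1]{V} gives
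\begin{equation}\label{eq:bernstein}
\PP\big\{|Z_1+\dots+Z_n|>u\sqrt n/\alpha\big\}\le2e^{-cu},\qquad u\ge1.
\end{equation}

\subsection{The exponents}
From \eqref{eq:recursion} we get
\[
\frac1d-\gamma_j=\frac{1/d-\gamma_{j-1}}{1+d(\sigma_j+\beta_{j-1})}.
\]
Since $d\geq 2$, induction gives
\begin{equation}\label{eq:ranges}
0<1/d-\gamma_j\le3^{-j},\qquad 1/2<\beta_j\le1,\qquad 1\le\sigma_j+\beta_{j-1}\le2.
\end{equation}
Another form of \eqref{eq:recursion} is
\begin{equation}\label{eq:balance}
d\gamma_j(\sigma_j+\beta_{j-1})-\sigma_j=\beta_j.
\end{equation}
Put $y_j=(1/d-\gamma_j)^{-1}$, so that $y_0=d$. For $p=1$ we have $\sigma_j=1$ and $y_j=2dy_{j-1}+d$. For $p=2$ we have $\sigma_j=\beta_{j-1}$ and $y_j=(2d-1)y_{j-1}+2d$. These linear recursions give \eqref{eq:closed} and show that $\gamma_{k,1}>\gamma_{k,2}$ for $k\ge2$.

\section{Online synthetic data with shufflers}\label{sec:algorithm}

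\subsection{Binary partition}
Bisect $[0,1]^d$ repeatedly, cycling through the coordinates. This gives cells $\Omega_\theta$ indexed by binary words $\theta$. The $2^r$ cells with $|\theta|=r$ partition the cube and have diameter $2^{-\lfloor r/d\rfloor}$.

We also partition time. Put $g=\lceil1/\e\rceil$ and divide the stream into \emph{slots} of $g$ consecutive records. Group the slots into \emph{epochs} of $2,4,8,\dots$ slots. The epochs are processed independently. The release $\cY_t$ is the union of the current output of the current epoch and the final outputs of the earlier epochs.

Fix an epoch of $N=2^h$ slots. It uses $k'=\min\{k,h\}$ shufflers. Its \emph{dyadic intervals} are obtained by repeated halving, down to single slots, and $|s|$ is the number of slots in $s$. Give each record mass $1/g$. For a set $s$ of slots, or a multiset of points, let $m_\theta(s)$ be its mass in $\Omega_\theta$. For two multisets of equal size, let $\cost(\cX,\cY)$ be the least length of a perfect matching, divided by $g$.

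\subsection{Main algorithm}
Every batch will be a dyadic interval. When shuffler $j$ closes a batch $b$, the server obtains a noisy mass $\widehat m^{\,j}_\theta(s)$ for every dyadic $s\subset b$ and every $1\le|\theta|\le h$. These are constructed in Section~\ref{sec:noisy}, and with high probability their errors are at most $\lambda=C_1h^4$. We set $A=C_2\lambda^2h^2$. The constants $C_1$ and $C_2$ are sufficiently large.

Dropping the superscript $j$, define
\[
\widetilde m_\theta(s)=\widehat m_\theta(s)\,\one\{\widehat m_\theta(s)>2\lambda\},\qquad
D_\theta(s)=\widetilde m_\theta(s)-\widetilde m_\theta(s')-\widetilde m_\theta(s''),
\]
where $s',s''$ are the halves of $s$. For a single slot put $D_\theta(s)=\widetilde m_\theta(s)$. The protocol runs the procedure $\mathsf P_{k'}$ of Algorithm~\ref{alg:main} on the whole epoch.

\begin{algorithm}[ht]
\caption{The procedure $\mathsf P_j(I)$}\label{alg:main}
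\begin{algorithmic}
\State {\bf Input:} A dyadic interval $I$ of $n$ slots, and shufflers $1,\dots,j$.
\State {\bf (Base case)} If $n^{\gamma_j}\le A$, in particular if $j=0$, open no batch and represent each record by the origin. Otherwise let $K=2^R$ be the largest power of two with $K\le n^{d\gamma_j}/A$, and continue.
\State {\bf (Batches)} Choose the batches of shuffler $j$ in one of two ways.
\State \quad \emph{Regular case, $\beta_{j-1}\ge1/p$.} Cut $I$ into batches of $L$ slots, where $L$ is the largest power of two with $L\le\max\{1,K^2/n\}$.
\State \quad \emph{Sampled case, $\beta_{j-1}<1/p$.} Mark each dyadic $s\subset I$ with $|s|\le K$ independently with probability $K/n$. The batches are the maximal marked intervals.
\State {\bf (Recursion)} During each batch $b$, run $\mathsf P_{j-1}(b)$ with fresh marks.
\For{each time $t$ in $I$}
\State Let $b$ be the batch containing $t$, or the slot of $t$ if there is no such batch.
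\State Let $J$ be the part of $I$ before $b$.
\State {\bf (Estimation)} For $1\le|\theta|\le R$, use the noisy masses of shuffler $j$ to compute
\[
M_\theta=\begin{cases}
\sum_{\text{batches }s\subset J}\widehat m_\theta(s)&\text{in the regular case},\\[3pt]
\frac nK\sum_{\text{marked }s\subset J}D_\theta(s)&\text{in the sampled case}.
\end{cases}
\]
\State {\bf (Consistency)} Turn $(M_\theta)$ into $g|J|$ points by Lemma~\ref{lem:consistency}.
\State {\bf (Output)} Output these points together with the current output of $\mathsf P_{j-1}(b)$. If $b$ is not a batch, represent its arrived records by the origin instead.
\EndFor
\end{algorithmic}
\end{algorithm}

By \eqref{eq:ranges} we have $1\le K\le n$, so $R\le h$. The batches of any one shuffler are disjoint. A marked interval inside $J$ lies in a batch that ends before $b$ begins. Hence everything used in the Estimation step is available at time $t$.

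\subsection{Counting with one shuffler}
The following lemma is a variant of the protocol of \cite{GKM}. Since we allow polynomial communication, it has a short proof, given in Appendix~\ref{sec:appendix}.

\begin{lemma}\label{lem:counter}
Let $\alpha,\rho\in(0,1)$, and let a known number of users hold bits $u_i$. There is an $\alpha$-DP protocol with one batch from which the server computes $\sum_iB_iu_i+Z$. Here $B_i\sim\mathrm{Bernoulli}(1-\rho)$ and $Z\sim\Lap_\Z(1/\alpha)$ are independent. Each user sends $O(1/(\alpha\rho))$ messages in expectation.
\end{lemma}

\subsection{Noisy masses}\label{sec:noisy}
Let $b$ be a batch of shuffler $j$. For each dyadic $s\subset b$ and each $1\le|\theta|\le h$, the users in $s$ run an independent copy of Lemma~\ref{lem:counter} on the bits $\one\{x_t\in\Omega_\theta\}$, with
\[
\alpha=\frac{\e}{4h^3},\qquad\rho=\frac1{8gh^2N^4}.
\]
They tag these messages by $(s,\theta)$. The resulting count, divided by $g$, is $\widehat m^{\,j}_\theta(s)$.

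For the analysis we generate $\widehat m^{\,j}_\theta(s)$ for all triples $(j,s,\theta)$, including those that the protocol never uses. This array is independent of the marks.

\begin{lemma}\label{lem:good}
With probability at least $1-N^{-2}$, the following holds. For all $j$ and $\theta$, and every run $s_1,\dots,s_u$ of consecutive dyadic intervals of equal length,
\begin{equation}\label{eq:good}
\Big|\sum_{i=1}^u\big(\widehat m^{\,j}_\theta(s_i)-m_\theta(s_i)\big)\Big|\le\lambda\sqrt u.
\end{equation}
\end{lemma}

\begin{proof}
There are at most $4gh^2N^2$ variables $B_i$, so all of them equal $1$ with probability at least $1-N^{-2}/2$. The errors are then integer Laplacian variables divided by $g$, and $1/(\alpha g)\le4h^3$. There are $O(hN^3)$ choices of $j$, $\theta$ and the run. The claim follows from \eqref{eq:bernstein} and a union bound when $C_1$ is large.
\end{proof}

\subsection{Consistency}
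The last step is a deterministic form of the rounding in \cite{HVZoffline}. Its proof is also in Appendix~\ref{sec:appendix}.

\begin{lemma}\label{lem:consistency}
Given an integer $u$ and real numbers $(M_\theta)_{1\le|\theta|\le R}$, one can compute a multiset $\cY$ of $u$ points, in time polynomial in $u$, $2^R$ and $d$, such that every multiset $\cX$ of $u$ points satisfies
\[
\cost(\cX,\cY)\lesssim\frac ug\,2^{-R/d}+\sum_{r=1}^R2^{-r/d}\sum_{|\theta|=r}|M_\theta-m_\theta(\cX)|.
\]
\end{lemma}

\section{Proof of the upper bounds}\label{sec:upper}

\subsection{Privacy}

\begin{proposition}
The protocol is $\e$-DP.
\end{proposition}

\begin{proof}
Condition on the marks, which do not depend on the data. The view is then a collection of independent copies of the protocol in Lemma~\ref{lem:counter}. Changing one record affects only its own epoch. There it changes one bit in the counters of at most $2h$ cells, $h+1$ dyadic intervals and $h$ shufflers. The total privacy loss is at most $2h^2(h+1)\alpha\le\e$.
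\end{proof}

\subsection{Accuracy}

\begin{proposition}\label{prop:accuracy}
Fix the stream and an array of noisy masses satisfying \eqref{eq:good}. Let $j\le k'$, let $I$ be a dyadic interval of $n$ slots, and let $t$ be a time in $I$. The cost between the records of $I$ up to time $t$ and the output of $\mathsf P_j(I)$ has $L^p$-norm at most $An^{\beta_j}$, where the norm is taken over the marks.
\end{proposition}

\begin{proof}
We use induction on $j$. In the base case of Algorithm~\ref{alg:main}, the cost is at most $n\le An^{\beta_j}$. Otherwise write $\beta=\beta_j$, $\beta'=\beta_{j-1}$ and $\sigma=\sigma_j$. The choice of $K$, together with \eqref{eq:ranges} and \eqref{eq:balance}, gives
\begin{equation}\label{eq:twocosts}
nK^{-1/d}\le\sqrt{2A}\,n^\beta,\qquad An^{-\sigma}K^{\sigma+\beta'}\le n^\beta.
\end{equation}
The cost is at most the sum of the costs for the records in $b$ and in $J$. We show that their $L^p$-norms are $O(n^\beta)$ and $O(\lambda h\,nK^{-1/d})$, respectively. By \eqref{eq:twocosts} the total is then at most $C\lambda h\sqrt A\,n^\beta$, which is at most $An^\beta$ when $C_2\ge C^2$.

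\emph{Regular case.} Here $\sigma=\beta'$. If $L=1$, the cost in $b$ is at most $1$. Otherwise the induction hypothesis and \eqref{eq:twocosts} bound its norm by
\[
AL^{\beta'}\le A(K^2/n)^{\beta'}\le n^\beta.
\]
The interval $J$ consists of at most $n/L\le2n^2/K^2$ batches. By \eqref{eq:good}, $|M_\theta-m_\theta(J)|\le2\lambda n/K$. Lemma~\ref{lem:consistency} bounds the cost in $J$ by a constant times
\[
nK^{-1/d}+\frac{\lambda n}K\sum_{r=1}^R2^{r(1-1/d)}\lesssim\lambda nK^{-1/d}.
\]

\emph{Sampled case.} Here $\sigma=1/p$. For each power of two $\ell\le K$, the time $t$ lies in a batch of length $\ell$ with probability at most $K/n$. By the induction hypothesis, the $p$-th moment of the cost in $b$ is at most
\[
1+\frac Kn\sum_{\ell}(A\ell^{\beta'})^p\lesssim1+\frac Kn(AK^{\beta'})^p.
\]
Its norm is therefore $O(1+An^{-\sigma}K^{\sigma+\beta'})=O(n^\beta)$.

To treat $J$, first observe that
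\begin{equation}\label{eq:threshold}
|\widetilde m_\theta(s)-m_\theta(s)|\le\min\{3\lambda,m_\theta(s)\}.
\end{equation}
Indeed, if $\widehat m_\theta(s)\le2\lambda$, the left side equals $m_\theta(s)\le3\lambda$. Otherwise it is at most $\lambda<m_\theta(s)$. Since true masses are additive, \eqref{eq:threshold} gives $|D_\theta(s)|\le\min\{9\lambda,2m_\theta(s)\}$. Hence
\begin{equation}\label{eq:square}
D_\theta(s)^2\le18\lambda\,m_\theta(s).
\end{equation}

Condition on the marks of the intervals containing $t$. They determine $b$ and $J$, and they are independent of the marks of the intervals inside $J$. The conditional mean of $M_\theta$ is the sum of $D_\theta(s)$ over all dyadic $s\subset J$ with $|s|\le K$. This sum telescopes to the sum of $\widetilde m_\theta(s)$ over the maximal such intervals. They partition $J$, and there are at most $n/K+h$ of them. By \eqref{eq:threshold}, the bias of $M_\theta$ is $O(\lambda hn/K)$. By \eqref{eq:square}, its variance is at most
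\[
\frac nK\sum_{s\subset J,\ |s|\le K}D_\theta(s)^2\lesssim\frac{\lambda hn}K\,m_\theta(J).
\]
Since $\sum_{|\theta|=r}m_\theta(J)\le n$, the Cauchy--Schwarz inequality yields
\[
\sum_{|\theta|=r}\|M_\theta-m_\theta(J)\|_{L^2}\lesssim\lambda hn\,\frac{2^r}K+\sqrt{\lambda h}\;n\Big(\frac{2^r}K\Big)^{1/2}.
\]
Multiply by $2^{-r/d}$ and sum over $r\le R$. As $d\ge2$ and $\lambda\ge h$, the result is at most a constant times
\[
\big(\lambda h+h\sqrt{\lambda h}\big)\,nK^{-1/d}\lesssim\lambda h\,nK^{-1/d}.
\]
By Lemma~\ref{lem:consistency}, the cost in $J$ obeys the same bound in $L^2$, and hence in $L^p$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main}(i) and \ref{thm:uniform}(i)]
The cost within an epoch never exceeds $N$, so the failure of \eqref{eq:good} adds at most $1$ to its $L^p$-norm. By \eqref{eq:ranges}, $N^{\beta_{k'}}\le2N^{\beta_k}$. Proposition~\ref{prop:accuracy} thus bounds the norm of the cost in epoch $h$, at any time, by $Ch^{10}2^{h\beta_k}$.

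If $t\ge2/\e$ lies in epoch $h$, then $2^h\le\e t+2\le2\e t$. Summing over the epochs and using $\beta_k>1/2$, we obtain
\[
(\E\err_t^p)^{1/p}\lesssim\frac gt\log^{10}(\e t)(\e t)^{\beta_k}\lesssim\log^{10}(\e t)(\e t)^{-\gamma_k}.
\]
For $p=2$ only the regular case occurs, so there are no marks. On the event \eqref{eq:good}, Proposition~\ref{prop:accuracy} then bounds the cost at all times of the epoch at once. The same summation proves Theorem~\ref{thm:uniform}(i).
\end{proof}

\section{Proof of the lower bounds}\label{sec:lower}

Fix an $(\e,\delta)$-DP $k$-batch algorithm, with $T\ge C/\e$ and $\delta\le1/T$. The algorithm may adapt its batches to what it has seen, while the stream has to be chosen beforehand. We therefore use a random stream that is hard at all scales of time and space simultaneously.

\subsection{The hard stream}
In this section $g=\lfloor1/\e\rfloor$, and $N=2^h$ is the largest power of two with $gN\le T/2$. Then $N\asymp\e T$, so we may assume that $N$ is large. Divide the last $gN$ times of $[1,T]$ into $N$ slots of $g$ times each. All records in a slot will be equal, and all earlier records equal the origin. By group privacy, the view is $(1,\delta')$-DP with respect to a change of one slot, where
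\[
\delta'=2/N\ge eg\delta.
\]
Let $t_i$ be the last time of slot $i$, and put
\[
w(i)=\frac{t_i}g\,\err_{t_i},\qquad
\|w\|_{p,I}=\Big(\frac1{|I|}\sum_{i\in I}w(i)^p\Big)^{1/p}.
\]

Let $H$ be the least power of two with $H\ge(h+1)(2h+1)$. A \emph{window} is a dyadic interval of at least $2H$ slots. A \emph{resolution} is a power of two $K\le N^2$. Assign distinct residues modulo $H$ to the pairs $(\tau,K)$, where $\tau$ is a window length and $K$ is a resolution. For a window $W$ of length $\tau$, let $U(W,K)$ be the set of its slots with the residue of $(\tau,K)$. These sets are disjoint. Each half of $W$ contains exactly $\tau/(2H)$ slots of $U(W,K)$.

For each resolution $K$, choose $2K$ grid points $z_{\nu,+1},z_{\nu,-1}$, $\nu\in[K]$, at mutual distances at least $\Delta=K^{-1/d}/2$. Independently for each pair $(W,K)$, draw uniform signs $\zeta_1,\dots,\zeta_K$ and independent uniform labels $\nu_l\in[K]$ for $l\in U(W,K)$. Slot $l$ carries the point $z_{\nu_l,\zeta_{\nu_l}}$. The remaining slots carry the origin.

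Let $\cB(W)$ be the family of batches that meet $W$ and are evaluated by the last time of $W$. If it is empty, put $Q(W)=0$. Otherwise put
\[
Q(W)=|W|+\#\{(i,l)\in W^2:\ i\ne l,\ \text{some batch of }\cB(W)\text{ meets both }i\text{ and }l\}.
\]
Let $c_0=2^{-15}$. We call the pair $(W,K)$ \emph{exceptional} if
\begin{equation}\label{eq:exceptional}
Q(W)\le c_0K^2\qquad\text{and}\qquad\|w\|_{1,W}<\frac{|W|K^{-1/d}}{200H}.
\end{equation}
This means that the algorithm is accurate at resolution $K$ although its batches are short.

\subsection{Hiding a point}
In the next lemma, $P_S$ will be the law of the view when the slots in $S$ are overwritten by a fixed point.

\begin{lemma}\label{lem:hide}
Let $U$ be a set of size $u\geq 1$, and let $(P_S)_{S\subset U}$ be probability measures with densities $f_S$. Assume the following.
\begin{enumerate}[(a)]
\item $\int(f_{\{i\}}-ef_\emptyset)_+\le\delta'$ for every $i\in U$.
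\item Each outcome $v$ determines a graph $G_v$ on $U$ with $u+2|E(G_v)|\le Q_0$. If $f_\emptyset(v)>0$ and $S$ contains no edge of $G_v$, then
\[
\frac{f_S(v)}{f_\emptyset(v)}=\prod_{i\in S}\frac{f_{\{i\}}(v)}{f_\emptyset(v)}.
\]
\item The event $\cE$ has the same probability $\pi$ under every $P_S$.
\end{enumerate}
Let $\bar P$ be the average of $P_S$ when $S$ contains each element independently with probability $q$. If $q^2Q_0\le c_0$, then every event $F\subset\cE$ satisfies
\[
\bar P(F)\ge P_\emptyset(F)-\frac\pi{50}-50q^2u^2\delta'.
\]
\end{lemma}

\begin{proof}
Expectations in this proof are under $P_\emptyset$. Put $R_i=\min\{f_{\{i\}}/f_\emptyset,e\}$ and $Y=\sum_i(R_i-1)$. By (a) and (c),
\[
\E\one_\cE R_i=\int_\cE\min\{f_{\{i\}},ef_\emptyset\}\ge\pi-\delta'.
\]
Let $i\ne l$, and write $i\sim l$ for adjacency in $G_v$. If $i\not\sim l$, then $R_iR_l\le f_{\{i,l\}}/f_\emptyset$ by (b). Hence $\E\one_\cE R_iR_l\le\pi+e^2P_\emptyset(\cE,\,i\sim l)$, and so
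\[
\E\one_\cE(R_i-1)(R_l-1)\le e^2P_\emptyset(\cE,\,i\sim l)+2\delta'.
\]
Also $(R_i-1)^2\le3$. Summing over all pairs gives
\begin{equation}\label{eq:secondmoment}
\E\one_\cE Y^2\le e^2Q_0\pi+2u^2\delta'.
\end{equation}

Let $\bar f$ be the density of $\bar P$, and fix $v$ with $f_\emptyset(v)>0$. Keeping only the sets $S$ that contain no edge, we get
\[
\frac{\bar f}{f_\emptyset}\ge\sum_{S\text{ contains no edge}}(1-q)^{u-|S|}\prod_{i\in S}qR_i
=\PP\{S'\text{ contains no edge}\}\prod_{i\in U}\big(1+q(R_i-1)\big).
\]
Here $S'$ contains each $i$ independently with probability $qR_i/(1+q(R_i-1))\le eq$. By a union bound, the probability on the right is at least $1-4q^2Q_0$. Since $q\le1/2$ and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, the product is at least
\[
\exp(qY-3q^2u)\ge1-q|Y|-3q^2Q_0.
\]
Therefore
\[
(1-\bar f/f_\emptyset)_+\le q|Y|+7q^2Q_0\le\frac1{100}+25q^2Y^2+7q^2Q_0.
\]
Integrating over $\cE$ and using \eqref{eq:secondmoment}, we find
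\[
P_\emptyset(F)-\bar P(F)\le\Big(\frac1{100}+(25e^2+7)c_0\Big)\pi+50q^2u^2\delta'.
\]
The coefficient of $\pi$ is less than $1/50$.
\end{proof}

\subsection{One window}

\begin{lemma}\label{lem:window}
Let $W$ be a window of length $\tau$, let $K$ be a resolution, and let $\cE$ be an event determined by the records and the view before $W$. Then
\[
\PP\{\cE,\ (W,K)\text{ is exceptional}\}\le\frac{11}{12}\PP(\cE)+\kappa_\tau,\qquad
\kappa_\tau=\Big(1+\frac\tau{H^2}\Big)\delta'.
\]
\end{lemma}

\begin{proof}
Write $U=U(W,K)$, and condition on all records outside $U$. Then $\cE$ is an event of the view. Its probability $\pi$ does not depend on the records in $U$.

Stop the view at the end of $W$, or just before the evaluation of the first batch that would make $Q(W)$ exceed $c_0K^2$, whichever comes first. In the second case we say that it stops \emph{early}. The stopped view is $(1,\delta')$-DP by post-processing, and it satisfies \eqref{eq:product}.

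\emph{Step 1: decoding the signs.} Put $\phi_z(x)=(\Delta/2-\|x-z\|_\infty)_+$ and $\psi_\nu=\phi_{z_{\nu,+1}}-\phi_{z_{\nu,-1}}$. The points are $\Delta$-separated, so every sum $\sum_\nu\pm\psi_\nu$ is 1-Lipschitz. For a slot $i$ in the second half of $W$, define
\[
\widehat\zeta_\nu(i)=\sign a_\nu(i),\qquad
a_\nu(i)=\frac1g\Big(\sum_{y\in\cY_{t_i}}\psi_\nu(y)-\sum_{t\le t_i,\ t\text{ outside }U}\psi_\nu(x_t)\Big).
\]
If the view stops early, set $\widehat\zeta_\nu(i)=0$ instead. These estimates are functions of the stopped view.

Let $n_\nu(i)$ count the slots $l\in U$ with $l\le i$ and $\nu_l=\nu$. Let $U^-$ be the part of $U$ in the first half of $W$. If the view does not stop early, \eqref{eq:dual} gives
\begin{equation}\label{eq:decode}
w(i)\ge\sum_\nu\Big|a_\nu(i)-\frac\Delta2\zeta_\nu n_\nu(i)\Big|
\ge\frac\Delta2\,\#\{l\in U^-:\ \widehat\zeta_{\nu_l}(i)\ne\zeta_{\nu_l}\}.
\end{equation}

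\emph{Step 2: each sign is hidden.} We claim that for all $\nu$ and $i$,
\begin{equation}\label{eq:assouad}
\PP\{\cE,\ \widehat\zeta_\nu(i)\ne\zeta_\nu\}\ge0.48\,\pi-\tau\delta'/H^2.
\end{equation}
If $c_0K^2<\tau$, the stopped view contains no batch that meets $W$. It is then independent of $\zeta_\nu$, and \eqref{eq:assouad} is clear.

Suppose that $c_0K^2\ge\tau$. Generate the labels in two stages. First draw them uniformly from $[K]\setminus\{\nu\}$. Then overwrite each by $\nu$ with probability $q=1/K$. Condition on the first stage and on the signs other than $\zeta_\nu$. For either value of $\zeta_\nu$, let $P_S$ be the law of the stopped view when $S$ is the overwritten set.

We apply Lemma~\ref{lem:hide} with $Q_0=c_0K^2$. Two slots of $U$ are adjacent if a batch of the stopped view meets both. Assumption (a) follows from privacy, and (c) was noted above. The bound on the number of edges follows from the stopping rule. If $S$ contains no edge, each factor of \eqref{eq:product} involves at most one slot of $S$, which gives the identity in (b).

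The measure $P_\emptyset$ is the same for both values of $\zeta_\nu$, and
\[
P_\emptyset\{\cE,\ \widehat\zeta_\nu(i)\ne1\}+P_\emptyset\{\cE,\ \widehat\zeta_\nu(i)\ne-1\}\ge\pi.
\]
Moreover $|U|=\tau/H$ and $q^2\le c_0/\tau$, so $50q^2|U|^2\le\tau/H^2$. Averaging the conclusion of Lemma~\ref{lem:hide} over $\zeta_\nu$ proves \eqref{eq:assouad}.

\emph{Step 3: the signs that occur are hidden.} Fix $l\in U^-$ and let $\nu'$ be an independent uniform label. Then \eqref{eq:assouad} also holds with $\nu'$ in place of $\nu$. Replacing the label $\nu_l$ by $\nu'$ changes at most one slot. By privacy,
\[
\PP\{\cE,\ \widehat\zeta_{\nu'}(i)\ne\zeta_{\nu'}\}\le e\,\PP\{\cE,\ \widehat\zeta_{\nu_l}(i)\ne\zeta_{\nu_l}\}+\delta'.
\]
Let $Z\in[0,1]$ be the average of $\one\{\widehat\zeta_{\nu_l}(i)\ne\zeta_{\nu_l}\}$ over $l\in U^-$ and over $i$ in the second half of $W$. As $0.48/e>1/6$, we get $\E\one_\cE Z\ge\pi/6-\kappa_\tau$. It follows that
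\[
\PP\{\cE,\ Z\ge1/12\}\ge\pi/12-\kappa_\tau.
\]
Suppose that $Z\ge1/12$. If the view stops early, then $Q(W)>c_0K^2$. Otherwise \eqref{eq:decode} gives
\[
\|w\|_{1,W}\ge\frac12\cdot\frac\Delta2\cdot\frac\tau{2H}\cdot\frac1{12}=\frac{\tau K^{-1/d}}{192H}.
\]
In both cases $(W,K)$ is not exceptional. Averaging over the records outside $U$ finishes the proof.
\end{proof}

Let $M$ be the least power of two with $M\ge100h$. A \emph{group} is a family of $M$ windows of equal length whose union is a dyadic interval.

\begin{lemma}\label{lem:groups}
With probability at least $1/2$, the following holds:
\begin{equation}\label{eq:star}
\text{for every resolution $K$, every group has a window $W$ with $(W,K)$ not exceptional.}
\end{equation}
\end{lemma}

\begin{proof}
Whether $(W,K)$ is exceptional is determined by the records and the view up to the end of $W$. Apply Lemma~\ref{lem:window} successively to the windows of a group. If they have length $\tau$, then all of them are exceptional with probability at most $(11/12)^M+12\kappa_\tau$. There are $2h+1$ resolutions and at most $N/(M\tau)$ groups for each $\tau\ge2H$. Since $\delta'=2/N$, the probability that \eqref{eq:star} fails is at most
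\[
(2h+1)N\Big(\frac{11}{12}\Big)^{100h}+\frac{24(2h+1)}M\Big(\frac1H+\frac{h+1}{H^2}\Big)\le\frac1{100}+\frac{48}M\le\frac12.\qedhere
\]
\end{proof}

\subsection{Induction on the overlap}
The rest of the argument is deterministic.

\begin{lemma}\label{lem:induction}
Consider any family of batches, with their evaluation times, in which each time belongs to at most $k$ batches. Let $w$ be any nonnegative function on the slots, and define exceptional pairs by \eqref{eq:exceptional}. If \eqref{eq:star} holds, then
\[
\|1+w\|_{p,[N]}\ge aN^{\beta_k},\qquad\text{where }a=\Big(\frac{c_0}{1600M^2H}\Big)^2\asymp h^{-8}.
\]
\end{lemma}

\begin{proof}
Say that a batch \emph{overhangs} an interval $I$ of slots if it contains all times of $I$ and the next time. Such a batch belongs to no $\cB(W)$ with $W\subset I$. We prove the following statement by induction on $j=0,\dots,k$:
\begin{equation}\label{eq:claim}
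\text{if at least $k-j$ batches overhang $I$, then }\|1+w\|_{p,I}\ge a|I|^{\beta_j}.
\end{equation}
The case $j=k$ and $I=[N]$ is the lemma.

Write $n=|I|$, $\beta=\beta_j$ and $c_1=c_0/100$. We may assume that $n>1/a$, since otherwise \eqref{eq:claim} is trivial. The interval $I$ contains a dyadic interval of length at least $n/4\ge2MH$. Hence it contains a group of windows of some length $\tau\ge n/(4M)$. It suffices to find a window $W$ in this group with
\begin{equation}\label{eq:goal}
\|1+w\|_{p,W}\ge\frac{c_1\sqrt a}H\,\tau^\beta.
\end{equation}
Indeed, we then have
\[
\|1+w\|_{p,I}\ge\frac1{4M}\|1+w\|_{p,W}\ge\frac{c_1\sqrt a}{16M^2H}\,n^\beta=an^\beta.
\]

If $j=0$, the overhanging batches are the only ones that meet $I$. So $Q(W)=0$ for every window in the group, and \eqref{eq:star} with $K=1$ gives \eqref{eq:goal}.

Let $j\ge1$, and write $\beta'=\beta_{j-1}$ and $\sigma=\sigma_j$. Let $K$ be the least power of two with $K\ge\tau^{d\gamma_j}/a$. It is a resolution, because $d\gamma_j<1$ and $1/a<N$. Take a window $W$ in the group such that $(W,K)$ is not exceptional. If $Q(W)\le c_0K^2$, then
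\[
\|1+w\|_{p,W}\ge\frac{\tau K^{-1/d}}{200H}\ge\frac{\sqrt a}{400H}\,\tau^\beta,
\]
which implies \eqref{eq:goal}. So assume that $Q(W)>c_0K^2$.

Each batch of $\cB(W)$ meets an interval of slots of $W$. Among these intervals, repeatedly select a longest remaining one and discard all that intersect it. The selected intervals $J$ are disjoint, and every discarded interval lies in the threefold enlargement of a selected one. Thus
\[
Q(W)\le\tau+9\sum_J|J|^2.
\]
From each selected $J$ with $|J|\ge3$, remove the first and the last slot. The interval that remains has length at least $|J|/3$. It is overhung by the batch of $J$ and by the $k-j$ other batches that overhang $I$, so the induction hypothesis applies to it.

Complete these intervals to a partition of $W$ by adding single slots. Let $\ell_1,\ell_2,\dots$ be the lengths of the parts. On the $i$-th part the norm of $1+w$ is at least $a\ell_i^{\beta'}$; for single slots this is trivial. The selected intervals with $|J|\le2$ contribute at most $18\tau$ to the last display. Hence
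\[
c_0K^2<Q(W)\le19\tau+81\sum_i\ell_i^2\le100\sum_i\ell_i^2.
\]
We now use the two inequalities in the definition of $\sigma$, namely $1/\sigma\le p$ and $1+\beta'/\sigma\le2$. They give, in this order,
\[
\|1+w\|_{p,W}\ge a\Big(\sum_i\frac{\ell_i}\tau\,\ell_i^{p\beta'}\Big)^{1/p}
\ge a\Big(\frac1\tau\sum_i\ell_i^{1+\beta'/\sigma}\Big)^{\sigma}
\ge a\tau^{-\sigma}\Big(\sum_i\ell_i^2\Big)^{(\sigma+\beta')/2}.
\]
By \eqref{eq:ranges} and \eqref{eq:balance}, the right side is at least
\[
c_1a\tau^{-\sigma}K^{\sigma+\beta'}\ge c_1a^{1-\sigma-\beta'}\tau^\beta\ge c_1\tau^\beta.
\]
This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main}(ii) and \ref{thm:uniform}(ii)]
Since $\beta_k>1/2$ and $N$ is large, $aN^{\beta_k}\ge2$. By Lemmas~\ref{lem:groups} and \ref{lem:induction},
\begin{equation}\label{eq:final}
\PP\big\{\|w\|_{p,[N]}\ge aN^{\beta_k}/2\big\}\ge1/2.
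\end{equation}
The random stream is independent of the algorithm's randomness, so \eqref{eq:final} also holds for some fixed stream. For this stream, some slot $i$ has $(\E w(i)^p)^{1/p}\ge aN^{\beta_k}/4$. We have $t_i\in[T/2,T]$ and $\err_{t_i}\ge w(i)/(4N)$. As $N\asymp\e T$, this proves Theorem~\ref{thm:main}(ii). Taking $p=2$ in \eqref{eq:final} and using $\max_iw(i)\ge\|w\|_{2,[N]}$ proves the first claim of Theorem~\ref{thm:uniform}(ii).

Suppose finally that the batches and their evaluation times are fixed, so that $Q(W)$ is deterministic. For large $N$ we have $\kappa_\tau\le2/N+2/H^2\le1/24$. Lemma~\ref{lem:window}, with $\cE$ the whole space, shows that each pair is not exceptional with probability at least $1/24$. Hence the function $i\mapsto24\E w(i)$ has no exceptional pair. Lemma~\ref{lem:induction} with $p=2$ gives $\max_i\E w(i)\gtrsim aN^{1-\gamma_{k,2}}$. Fixing the stream as before proves the second claim.
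\end{proof}

\section{Time complexity}\label{sec:time}

In an epoch of $N=2^h$ slots, a user takes part in $O(h^2N)$ counters. By Lemma~\ref{lem:counter}, the user sends $O(gh^5N^4/\e)$ messages to each in expectation. At any time, at most $h$ calls of Algorithm~\ref{alg:main} perform the Estimation and Consistency steps. Each uses $O(N^2)$ noisy masses and one application of Lemma~\ref{lem:consistency}. Since $N\le\e t+2$, the expected communication and the expected number of arithmetic operations at time $t$ are polynomial in $t$, $1/\e$ and $d$. Here a draw from a Bernoulli or negative binomial distribution counts as one operation.

\appendix

\section{Additional proofs}\label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{lem:counter}]
Put $\Gamma=\lceil e/(\alpha\rho)\rceil$. Define probability mass functions on $\Z$, vanishing on the negative integers, by
\[
\psi(j)\propto e^{-\alpha j},\qquad\varphi(j)\propto(j+1)e^{-j/\Gamma},\qquad j\ge0.
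\]
Both are negative binomial, and hence infinitely divisible over the nonnegative integers. The users can therefore draw independent nonnegative integers $G_i^+,G_i^-,F_i$ whose totals $G^+,G^-,F$ have the laws $\psi,\psi,\varphi$. User $i$ sends $B_i(\Gamma+u_i)+G_i^++F_i$ messages ``$+$'' and $B_i\Gamma+G_i^-+F_i$ messages ``$-$''. The view is the pair of totals. Their difference is $\sum_iB_iu_i+G^+-G^-$, as required. The bound on the number of messages is immediate.

For privacy, fix a user with bit $u$. The terms containing the other users' $B_i$ are independent of everything else, so adding them is post-processing. It remains to compare, for $u=0$ and $u=1$, the mass functions
\[
P_u(x,y)=\rho f(x,y)+(1-\rho)f(x-\Gamma-u,\,y-\Gamma),
\]
where
\[
f(x,y)=\sum_{j\in\Z}\varphi(j)\psi(x-j)\psi(y-j).
\]
We have $\psi(j-1)\le e^\alpha\psi(j)$ for all $j$. So lowering either argument of $f$ by one increases $f$ by a factor of at most $e^\alpha$. In particular $P_1\le e^\alpha P_0$.

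For the other direction, split the factor $j+1$ in $\varphi(j)$ into $j$ and $1$. This gives
\[
\varphi(j)\le\varphi(j-1)+\frac e\Gamma\,\varphi(j+\Gamma)\qquad\text{for all }j\in\Z.
\]
Consequently
\[
f(x,y)\le f(x-1,y-1)+\alpha\rho f(x+\Gamma,y+\Gamma)\le e^\alpha f(x-1,y)+\alpha\rho f(x+\Gamma,y+\Gamma).
\]
Applying this at $(x-\Gamma,y-\Gamma)$, we obtain
\[
P_0(x,y)\le(1+\alpha)\rho f(x,y)+e^\alpha(1-\rho)f(x-\Gamma-1,y-\Gamma)\le e^\alpha P_1(x,y).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:consistency}]
Among all multisets of $u$ centers of cells of depth $R$, let $\cY$ minimize
\[
\Phi(\cY)=\sum_{r=1}^R2^{-r/d}\sum_{|\theta|=r}|M_\theta-m_\theta(\cY)|.
\]
A minimizer is found by dynamic programming on the partition tree, storing the best value for each cell and each number of points in it. Moving the points of $\cX$ to the centers of their cells does not change the masses $m_\theta(\cX)$. Hence $\Phi(\cY)\le\Phi(\cX)$.

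Match $\cX$ with $\cY$ from the leaves of the tree to the root, forming as many new pairs as possible inside each cell. After depth $r$ has been processed, the cell $\Omega_\theta$ of that depth contains $g|m_\theta(\cX)-m_\theta(\cY)|$ unmatched points. Pairs formed at depth $r-1$ use only these points and have length at most $2\cdot2^{-r/d}$. Pairs formed at depth $R$ have length at most $2\cdot2^{-R/d}$. Therefore
\[
\cost(\cX,\cY)\le\frac{2u}g\,2^{-R/d}+2\sum_{r=1}^R2^{-r/d}\sum_{|\theta|=r}|m_\theta(\cX)-m_\theta(\cY)|
\le\frac{2u}g\,2^{-R/d}+4\Phi(\cX).\qedhere
\]
\end{proof}

\end{document}
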